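\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of Extended Target Recovery in Randomized Stepped Frequency Radars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Randomized Stepped Frequency Radar (RSFR), a scene of extended targets is block sparse. Wang, Huang and Liu proved that, with $N$ pulses and $M$ carrier frequencies, the observation matrix is likely to satisfy a block incoherence condition for up to about $N/(M\log MN)$ targets. This paper gives a short, self-contained proof of their theorem, with a slightly larger admissible number of targets. The proof rests on the fact that each pulse observes a single Fourier coefficient of every range profile. It needs one scalar tail bound and no theory of circulant matrices. The step from block incoherence to exact recovery was previously supplied by a general theorem on random block subdictionaries. We show that this theorem can be avoided as well: the same two tools prove exact recovery directly, for each fixed scene and with no statistical prior on the targets.
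\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{andomized} Stepped Frequency Radar (RSFR) draws the carrier of each of its $N$ pulses at random from $M$ frequencies. Processing the pulses together gives the range resolution of the whole band. At this resolution one target may fill many range cells, all with the same velocity. The range-Doppler image of a few such \emph{extended targets} is therefore \emph{block sparse}.

Huang \emph{et al.} \cite{Huang} used mutual coherence to show that on the order of $\sqrt{N/\log MN}$ scatterers can be recovered. Wang, Huang and Liu \cite{Wang} exploited block sparsity to reach the order $N/(M\log MN)$ for the number of targets, each with up to $M$ scatterers. Their main theorem states that in this range the observation matrix satisfies, with high probability, the block incoherence condition of Bajwa, Duarte and Calderbank \cite{Bajwa}. Later, Li \emph{et al.} \cite{Li} described the performance of the radar by phase transition curves, which are derived for Gaussian matrices and compared with the radar by simulation.

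The only earlier proof of that main theorem known to us is the one in \cite{Wang}. It shows that the blocks of the Gram matrix are circulant, computes their eigenvalues and singular values, and applies a vector Bernstein inequality. It then obtains the spectral norm from the full spectrum of a block circulant matrix with circulant blocks. Finally, it solves a quadratic inequality involving two coherence thresholds.

In this work, we start from the rows of the observation matrix. They are orthogonal, which gives the spectral norm in one line. Each row involves only one carrier, which makes every Gram block diagonal in the carrier basis. One threshold and one union bound then control both coherences, and the condition follows by substitution. The whole proof consists of Section \ref{sec:analysis} and Appendices \ref{app:tail} and \ref{app:main}, and it quotes no external result. As a supplement, we prove exact recovery without passing through \cite{Bajwa}, so that this consequence also has an elementary proof.

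Several ingredients are due to others. That the rows are taken from a two-dimensional Fourier matrix was observed in \cite[Sec.~II-C]{Huang}. The diagonal entries of the Gram blocks are the eigenvalues found in \cite{Wang}, where they are also handled by concentration and a union bound. Our tail bound is a version of the classical inequalities of Bernstein and Freedman \cite{Freedman}. In the supplement, separating the carriers leads to a joint sparsity problem of the type studied in \cite{Heckel}, and each carrier poses the Fourier sampling problem of \cite{CRT}. We treat it with inexact dual certificates and sampling with replacement, as in the golfing scheme \cite{Gross,CandesPlan}. The batches of that scheme are replaced by a damped form of the randomized Kaczmarz iteration \cite{SV}, and no matrix concentration inequality is needed.

Section \ref{sec:model} gives the signal model, and Section \ref{sec:bsr} states the theorem of \cite{Wang}. Section \ref{sec:analysis} proves it. Section \ref{sec:fixed} contains the direct recovery guarantee, and Section \ref{sec:conclusion} concludes.

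We write $\mathbb{N}:=\{0,\dots,N-1\}$, $\mathbb{M}:=\{0,\dots,M-1\}$ and $\omega:=e^{j2\pi/N}$. Logarithms are natural, and $\log MN$ means $\log(MN)$. The function $\delta(x)$ equals $1$ at $x=0$ and $0$ elsewhere. The conjugate transpose is $(\cdot)^H$, the spectral norm is $\|\cdot\|_s$, and $\bm a_{\T}$ is the restriction of a vector $\bm a$ to an index set $\T$. Probability and expectation are $\PP$ and $\EE$. For a random process, $\EE_i$ is the expectation conditional on everything before step $i$.

\section{RSFR Signal Model}
\label{sec:model}

We use the model analyzed in \cite[Sec.~IV]{Wang}, in which the scatterers lie on the grid and the Doppler shift does not depend on the carrier. The $n$-th pulse uses carrier $C_n$, where the codes $C_0,\dots,C_{N-1}$ are independent and uniform on $\mathbb{M}$. The scene $\bm x\in\mathbb{C}^{MN}$ has $N$ blocks $\bm x_q\in\mathbb{C}^M$, and $\bm x_q$ is the range profile in the $q$-th velocity cell. The number of nonzero blocks, i.e., of targets, is $K$. The echoes are
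\begin{equation}
\bm y=\bm\Psi\bm x=\sum_{q\in\mathbb{N}}\bm\Psi_q\bm x_q ,
\end{equation}
where $\bm\Psi=[\bm\Psi_0,\dots,\bm\Psi_{N-1}]$ and
\begin{equation}
\label{eq:psi}
[\bm\Psi_q]_{n,p}=\frac{1}{\sqrt N}\,e^{j2\pi pC_n/M}\,\omega^{qn},
\quad n\in\mathbb{N},\ p\in\mathbb{M}.
\end{equation}
We take $M,N\ge2$. For $M=1$ the matrix $\bm\Psi$ is unitary; see the end of Appendix \ref{app:main}.

Let $\bm F$ be the unitary $M\times M$ matrix with $[\bm F]_{m,p}=M^{-1/2}e^{j2\pi mp/M}$. Then \eqref{eq:psi} says that, for all $\bm u\in\mathbb{C}^M$,
\begin{equation}
\label{eq:key}
[\bm\Psi_q\bm u]_n=\sqrt{\frac MN}\;\omega^{qn}\,[\bm F\bm u]_{C_n}.
\end{equation}
Thus the $n$-th pulse sees only the $C_n$-th Fourier coefficient of a range profile.

\section{Block Sparse Recovery}
\label{sec:bsr}

With $\|\bm z\|_{2,1}:=\sum_q\|\bm z_q\|_2$, the scene is estimated by solving
\begin{equation}
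\label{eq:l21}
\min_{\bm z}\|\bm z\|_{2,1},\quad\text{s.t.}\ \bm\Psi\bm z=\bm y .
\end{equation}
The intra-block and inter-block coherences are
\begin{equation*}
\mu_I:=\max_q\|\bm\Psi_q^H\bm\Psi_q-\bm I_M\|_s,\quad
\mu_B:=\max_{q\ne q'}\|\bm\Psi_q^H\bm\Psi_{q'}\|_s ,
\end{equation*}
and the block incoherence condition is
\begin{multline}
\label{eq:bic}
17\sqrt{\frac{K(1+\mu_I)\log MN}{N}}\,\|\bm\Psi\|_s
+\frac{2K}{N}\|\bm\Psi\|_s^2\\
+48\mu_B\log MN+3\mu_I\le\frac14 .
\end{multline}
Its role is explained by the result of \cite{Bajwa}, as quoted in \cite[Thm.~1]{Wang}. If \eqref{eq:bic} holds and $\bm x$ is random, with a uniform block support, zero-median entries and independent block directions, then \eqref{eq:l21} fails with probability at most $4(MN)^{-4\log2}$. None of our proofs uses this result.

For $0<\epsilon<1$, define
\begin{align*}
\delta_1&:=24\sqrt{\tfrac{M-1}{N}}\,
\Big(2\sqrt{\log(MN/\epsilon)}+1\Big)\log MN,\\
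\delta_2&:=\tfrac32\sqrt{\tfrac{M-1}{N}}\,
\Big(2\sqrt{\log(2M/\epsilon)}+1\Big).
\end{align*}
The theorem to be proved is the following.

\begin{theorem}[{\cite[Thm.~3]{Wang}}]
\label{thm:source}
Let $N$ be large enough that $\delta_1+\delta_2\le1/8$. If
\begin{equation}
\label{eq:oldK}
K\le\frac{N\left(\frac18-\delta_1-\delta_2\right)^2}
{81M\,(1+2\delta_2/3)\log MN},
\end{equation}
then \eqref{eq:bic} holds with probability at least $1-\epsilon$.
\end{theorem}

The statement in \cite{Wang} asks for a sufficiently large $N$. The threshold written here is the one that its proof requires \cite[App.~F]{Wang}.

\section{Performance Analysis for RSFR}
\label{sec:analysis}

In this section, we bound the two coherences in Subsection \ref{sub:coh} and compute $\|\bm\Psi\|_s$ in Subsection \ref{sub:norm}. Theorem \ref{thm:source} is deduced in Subsection \ref{sub:cond}.

\subsection{Analysis of the block coherence}
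\label{sub:coh}

By \eqref{eq:key}, the $m$-th column of $\bm\Psi_q\bm F^H$ has entries $\sqrt{M/N}\,\omega^{qn}\delta(C_n-m)$. Columns with different $m$ have disjoint supports, so $\bm F\bm\Psi_q^H\bm\Psi_{q'}\bm F^H$ is diagonal. Put $d=(q'-q)\bmod N$. Since $\frac1N\sum_n\omega^{dn}=\delta(d)$, we obtain
\begin{equation*}
\bm F\big(\bm\Psi_q^H\bm\Psi_{q'}-\delta(d)\bm I_M\big)\bm F^H
=\operatorname{diag}(Z_{0,d},\dots,Z_{M-1,d}),
\end{equation*}
where
\begin{equation}
\label{eq:Z}
Z_{m,d}:=\sum_{n\in\mathbb{N}}\frac{M\delta(C_n-m)-1}{N}\,\omega^{dn}.
\end{equation}
As $\bm F$ is unitary,
\begin{equation}
\label{eq:mu}
\mu:=\max\{\mu_I,\mu_B\}=\max_{m\in\mathbb{M},\,d\in\mathbb{N}}|Z_{m,d}|.
\end{equation}

The next lemma controls these scalar sums. Here it is applied to independent terms, and its conditional form is used only in Section \ref{sec:fixed}.

\begin{lemma}
\label{lem:tail}
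Let $D_1,\dots,D_J$ be complex random variables, with $D_i$ revealed at step $i$. Suppose that $\EE_iD_i=0$, $|D_i|\le B$ and $\EE_i|D_i|^2\le V/J$ for constants $B,V>0$. Then, for $0<t\le V/(3B)$,
\begin{equation*}
\PP\Big(\Big|\sum_{i=1}^JD_i\Big|>t\Big)\le6e^{-t^2/(3V)}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:tail}.
\end{proof}

The $N$ terms of \eqref{eq:Z} are independent and centered. Each has modulus at most $(M-1)/N$ and second moment $(M-1)/N^2$. Lemma \ref{lem:tail} with $B=V=(M-1)/N$ gives, for $0<t\le1/3$,
\begin{equation}
\label{eq:Ztail}
\PP(|Z_{m,d}|>t)\le6\exp\Big(-\frac{Nt^2}{3(M-1)}\Big).
\end{equation}
By \eqref{eq:mu} and the union bound,
\begin{equation}
\label{eq:mutail}
\PP(\mu>t)\le6MN\exp\Big(-\frac{Nt^2}{3(M-1)}\Big).
\end{equation}

\subsection{Derivation of the spectral norm}
\label{sub:norm}

The inner product of two rows of $\bm\Psi$ factors as
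\begin{equation*}
[\bm\Psi\bm\Psi^H]_{n,n'}
=\sum_{p\in\mathbb{M}}e^{j2\pi p(C_n-C_{n'})/M}
\cdot\frac1N\sum_{q\in\mathbb{N}}\omega^{q(n-n')}.
\end{equation*}
The second factor is $\delta(n-n')$. Hence $\bm\Psi\bm\Psi^H=M\bm I_N$, and
\begin{equation}
\label{eq:norm}
\|\bm\Psi\|_s=\sqrt M .
\end{equation}

\subsection{Unique recovery condition}
\label{sub:cond}

Inserting \eqref{eq:mutail} and \eqref{eq:norm} into \eqref{eq:bic} gives the main result, in which $\delta_2$ no longer appears.

\begin{theorem}
\label{thm:main}
Let $0<\epsilon<1$ and $\delta_1\le1/8$. If
\begin{equation}
\label{eq:newK}
K\le\frac{N\left(\frac18-\delta_1\right)^2}{81M\log MN},
\end{equation}
then \eqref{eq:bic} holds with probability at least $1-\epsilon$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

When $\delta_1+\delta_2\le1/8$, the right side of \eqref{eq:oldK} is at most that of \eqref{eq:newK}. Therefore Theorem \ref{thm:main} implies Theorem \ref{thm:source}, with all its constants. No limit is taken, so $M$ and $\epsilon$ may depend on $N$.

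\section{Recovery of a Fixed Scene}
\label{sec:fixed}

The proof of Theorem \ref{thm:source} does not depend on this section. Here we show that its intended consequence, exact recovery by \eqref{eq:l21}, also follows from \eqref{eq:key} and Lemma \ref{lem:tail}.

As noted in \cite[Sec.~IV-B]{Huang}, the theory of \cite{CandesPlan} does not apply directly, because the rows of $\bm\Psi$ are not isotropic. We therefore consider one carrier at a time. Let $\bm a_n\in\mathbb{C}^N$ have entries $[\bm a_n]_q=\omega^{-qn}$, and put
\begin{equation*}
\mathbb{W}_m:=\operatorname{span}\{\bm a_n:C_n=m\}.
\end{equation*}

\begin{lemma}
\label{lem:cert}
Fix $m\in\mathbb{M}$, a set $\T\subseteq\mathbb{N}$ of size $K\ge1$, and a unit vector $\bm v\in\mathbb{C}^{\T}$. Except with probability at most $8Ne^{-N/(576KM)}$, there exists $\bm w\in\mathbb{W}_m$ with
\begin{equation}
\label{eq:cert}
\|\bm w_{\T}-\bm v\|_2\le\frac1{3\sqrt K},\qquad
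\|\bm w_{\T^c}\|_\infty\le\frac1{3\sqrt K}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:cert}.
\end{proof}

Combining these certificates over the carriers gives the following guarantee.

\begin{theorem}
\label{thm:fixed}
Let $\bm x$ be any fixed scene with $K\ge1$ nonzero blocks. Then $\bm x$ is the unique solution of \eqref{eq:l21} with probability at least
\begin{equation*}
1-16KMN\exp\Big(-\frac{N}{576KM}\Big).
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

\begin{corollary}
\label{cor:avg}
Let $1\le K\le N/(5184M\log MN)$, and let $\bm x$ be a random scene with $K$ nonzero blocks, independent of the codes. With probability at least $1-(MN)^{-4}$ over the codes, the conditional probability that \eqref{eq:l21} fails is at most $(MN)^{-3}$.
\end{corollary}
\begin{proof}
Since $5184=9\cdot576$ and $16K\le MN$, Theorem \ref{thm:fixed} bounds the failure probability of each scene by $(MN)^{-7}$. Average over $\bm x$ and apply Markov's inequality to the conditional failure probability.
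\end{proof}

As $5184=81\cdot64$, Corollary \ref{cor:avg} covers every $K\ge1$ allowed by Theorem \ref{thm:source} or \ref{thm:main}. Moreover, $3>4\log2$. Once $(MN)^{-4}\le\epsilon$, it therefore gives the average-case guarantee that \cite{Wang} draws from \cite{Bajwa}, for an arbitrary distribution of the scene.

\section{Conclusion}
\label{sec:conclusion}

We have proved the main theorem of \cite{Wang} from the orthogonality of the rows, the disjointness of the sets of pulses on different carriers, and a scalar tail bound. Treating the carriers separately also gives exact recovery of each fixed scene with $K$ up to a constant multiple of $N/(M\log MN)$. As in \cite{Wang}, the analysis concerns noiseless, on-grid scenes with a carrier-independent Doppler shift, and it does not assert that one code sequence recovers all such scenes simultaneously.

\appendices

\section{Proof of Lemma \ref{lem:tail}}
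\label{app:tail}

For real $|z|\le1/3$, the bound $(k+2)!\ge2\cdot3^k$ gives
\begin{equation*}
e^z\le1+z+\frac{z^2}{2}\sum_{k\ge0}9^{-k}=1+z+\frac9{16}z^2 .
\end{equation*}
Let $\lambda=4\sqrt3\,t/(9V)$, so that $\lambda B\le1/3$. For any complex $\alpha$ with $|\alpha|=1$,
\begin{equation*}
\EE_i\,e^{\lambda\re(\alpha D_i)}
\le1+\frac{9\lambda^2V}{16J}\le e^{t^2/(3VJ)}.
\end{equation*}
Successive conditioning shows that $D=\sum_iD_i$ satisfies $\EE e^{\lambda\re(\alpha D)}\le e^{t^2/(3V)}$. If $|D|>t$, then one of the six sixth roots of unity $\alpha$ has $\re(\alpha D)>\sqrt3\,t/2$, that is, $\lambda\re(\alpha D)>2t^2/(3V)$. By Markov's inequality, each of these six events has probability at most $e^{-t^2/(3V)}$.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Put $L=\log MN$, $u=\log(MN/\epsilon)$, $a=\frac18-\delta_1$ and
\begin{equation*}
t=\frac{\delta_1}{27L}
=\frac{16}{9}\sqrt{\frac{M-1}{N}}\Big(\sqrt u+\frac12\Big).
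\end{equation*}
Since $L>1$, we have $t\le1/216$ and $24/\sqrt N\le\delta_1\le1/8$. The latter gives $u>\log N>4$. As $(16/9)^2>3$, \eqref{eq:mutail} yields
\begin{equation*}
\PP(\mu>t)\le6MNe^{-u-\sqrt u}=6\epsilon e^{-\sqrt u}<\epsilon .
\end{equation*}

Suppose that $\mu\le t$. By \eqref{eq:norm} and \eqref{eq:newK}, $K\|\bm\Psi\|_s^2/N\le a^2/(81L)$. Hence the left side of \eqref{eq:bic} is at most
\begin{multline*}
\frac{17}{9}a\sqrt{1+t}+\frac{2a^2}{81L}+51Lt\\
\le1.9a+0.1a+2\delta_1=\frac14 ,
\end{multline*}
which completes the proof. If $M=1$, then $\mu=t=\delta_1=0$, and the last display holds as written.

\section{Proof of Lemma \ref{lem:cert}}
\label{app:cert}

\emph{1) Independent pulses.} Let $J=\lceil3N/(4M)\rceil$, and let $S$ be the size of the set $\{n:C_n=m\}$. Since $Z_{m,0}=MS/N-1$, \eqref{eq:Ztail} with $t=1/4$ gives
\begin{equation}
\label{eq:f1}
\PP(S<J)\le6e^{-N/(48M)}.
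\end{equation}
Let $n_1,n_2,\dots$ be independent and uniform on $\mathbb{N}$, and independent of $S$. Their first $S$ distinct values form a uniform set of size $S$, which has the same law as $\{n:C_n=m\}$. The lemma depends only on this law, so we may generate the set in this way. Then $\bm a_{n_1},\dots,\bm a_{n_J}\in\mathbb{W}_m$ whenever $S\ge J$. Note that $\EE[\bm a_{n_i}\bm a_{n_i}^H]=\bm I_N$.

\emph{2) Construction.} Let $\ell=J/(4K)$ and $\bm b_i=(\bm a_{n_i})_{\T}$, so that $\|\bm b_i\|_2^2=K$. Starting from $\bm r_0=\bm v$ and writing $\rho_i=\|\bm r_i\|_2$, define
\begin{equation*}
c_i=\frac{\bm b_i^H\bm r_{i-1}}{K(1+\ell\rho_{i-1})},\qquad
\bm r_i=\bm r_{i-1}-c_i\bm b_i .
\end{equation*}
Each step removes a fraction less than one of the component along $\bm b_i$, so every $\rho_i$ is positive. Put $\bm w=\sum_{i=1}^Jc_i\bm a_{n_i}$. Then $\bm w_{\T}=\bm v-\bm r_J$.

\emph{3) Entries outside $\T$.} For $q\notin\T$, the entry $[\bm w]_q$ is the sum of $D_i=c_i[\bm a_{n_i}]_q$. From $\EE[\bm a_{n_i}\bm a_{n_i}^H]=\bm I_N$ we get $\EE_iD_i=0$ and $\EE_i|\bm b_i^H\bm r_{i-1}|^2=\rho_{i-1}^2$. Also $|\bm b_i^H\bm r_{i-1}|\le\sqrt K\rho_{i-1}$, and the denominator of $c_i$ exceeds $J\rho_{i-1}/4$. Hence
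\begin{equation*}
|D_i|\le4\sqrt K/J,\qquad\EE_i|D_i|^2\le16/J^2 .
\end{equation*}
Lemma \ref{lem:tail} applies with $B=4\sqrt K/J$, $V=16/J$ and $t=1/(3\sqrt K)$. A union bound over $q$ gives
\begin{equation}
\label{eq:f2}
\PP\Big(\|\bm w_{\T^c}\|_\infty>\frac1{3\sqrt K}\Big)
\le6(N-K)e^{-J/(432K)}.
\end{equation}

\emph{4) Entries in $\T$.} Write $\rho=\rho_{i-1}$ and $X=|\bm b_i^H\bm r_{i-1}|^2/(K\rho^2)$. Then $0\le X\le1$ and $\EE_iX=1/K$. Expanding $\|\bm r_i\|_2^2$ gives
\begin{equation*}
\frac{\rho_i^2}{\rho^2}
=1-\frac{2X}{1+\ell\rho}+\frac{X}{(1+\ell\rho)^2}
\le1-\frac{X}{1+\ell\rho}.
\end{equation*}
Thus $\rho_i\le(1-\gamma)\rho$ with $\gamma=X/(2+2\ell\rho)$, and
\begin{equation*}
\frac{\rho_ie^{\ell\rho_i}}{\rho e^{\ell\rho}}
\le e^{-\gamma(1+\ell\rho)}=e^{-X/2}\le1-\frac X3 .
\end{equation*}
The last step uses convexity on $[0,1]$ and $e^{-1/2}<2/3$. Taking conditional expectations and using $\rho_0=1$, we find
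\begin{equation*}
\EE\rho_J\le\EE\big[\rho_Je^{\ell\rho_J}\big]
\le e^{\ell}\Big(1-\frac1{3K}\Big)^J\le e^{-J/(12K)}.
\end{equation*}
By Markov's inequality,
\begin{equation}
\label{eq:f3}
\PP\Big(\|\bm w_{\T}-\bm v\|_2>\frac1{3\sqrt K}\Big)
\le3\sqrt Ke^{-J/(12K)}.
\end{equation}

Each exponential in \eqref{eq:f1}--\eqref{eq:f3} is at most $e^{-N/(576KM)}$. Their coefficients sum to $6+6(N-K)+3\sqrt K\le8N$, which completes the proof.

\section{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

Let $\T=\{q:\bm x_q\ne\bm0\}$. Define $\bm v_m\in\mathbb{C}^{\T}$ by $[\bm v_m]_q=[\bm F\bm x_q]_m/\|\bm x_q\|_2$, so that $\sum_m\|\bm v_m\|_2^2=K$. For each $m$, apply Lemma \ref{lem:cert} to the $K$ coordinate vectors of $\mathbb{C}^{\T}$ and, if $\bm v_m\neq\bm0$, to $\bm v_m/\|\bm v_m\|_2$. These are at most $2KM$ applications, so all the certificates exist with the stated probability. Assume that they do.

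Let $\bm\Psi\bm h=\bm0$, and define $\bm g^m\in\mathbb{C}^N$ by $[\bm g^m]_q=[\bm F\bm h_q]_m$. By \eqref{eq:key}, $\bm a_n^H\bm g^m=0$ whenever $C_n=m$, so $\bm g^m$ is orthogonal to $\mathbb{W}_m$. For each unit vector $\bm v$ with a certificate in $\mathbb{W}_m$, \eqref{eq:cert} then gives
\begin{equation}
\label{eq:dual}
|\bm v^H\bm g^m_{\T}|
\le\frac{\|\bm g^m_{\T}\|_2+\|\bm g^m_{\T^c}\|_1}{3\sqrt K}.
\end{equation}
Applied to the coordinate vectors, this shows that $3\|\bm g^m_{\T}\|_2\le\|\bm g^m_{\T}\|_2+\|\bm g^m_{\T^c}\|_1$, that is,
\begin{equation}
\label{eq:inj}
\|\bm g^m_{\T}\|_2\le\tfrac12\|\bm g^m_{\T^c}\|_1 .
\end{equation}
Using the unitarity of $\bm F$, then \eqref{eq:dual} and \eqref{eq:inj}, and finally the Cauchy--Schwarz inequality in $m$, we obtain
\begin{align*}
\Big|\sum_{q\in\T}\frac{\bm x_q^H\bm h_q}{\|\bm x_q\|_2}\Big|
&=\Big|\sum_m\bm v_m^H\bm g^m_{\T}\Big|\\
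&\le\frac1{2\sqrt K}\sum_{q\notin\T}\sum_m
\|\bm v_m\|_2\,\big|[\bm F\bm h_q]_m\big|\\
&\le\frac12\sum_{q\notin\T}\|\bm h_q\|_2 .
\end{align*}
For $q\in\T$ we have $\|\bm x_q+\bm h_q\|_2\ge\|\bm x_q\|_2+\re(\bm x_q^H\bm h_q)/\|\bm x_q\|_2$. Consequently,
\begin{equation*}
\|\bm x+\bm h\|_{2,1}\ge\|\bm x\|_{2,1}
+\frac12\sum_{q\notin\T}\|\bm h_q\|_2 .
\end{equation*}
If the last sum vanishes, then \eqref{eq:inj} forces $\bm h=\bm0$. Hence $\bm x$ is the unique minimizer.

\begin{thebibliography}{10}

\bibitem{Huang}
T.~Huang, Y.~Liu, X.~Xu, Y.~C. Eldar, and X.~Wang, ``Analysis of frequency agile radar via compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~23, 2018.

\bibitem{Wang}
L.~Wang, T.~Huang, and Y.~Liu, ``Theoretical analysis for extended target recovery in randomized stepped frequency radars,'' arXiv:1908.02929, 2019. Numbering and comparisons refer to this version.

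\bibitem{Bajwa}
W.~U. Bajwa, M.~F. Duarte, and R.~Calderbank, ``Conditioning of random block subdictionaries with applications to block-sparse recovery and regression,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~7, 2015.

\bibitem{Li}
Y.~Li, T.~Huang, X.~Xu, Y.~Liu \emph{et al.}, ``Phase transitions in frequency agile radar using compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{Freedman}
D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, 1975.

\bibitem{Heckel}
R.~Heckel and H.~B\"olcskei, ``Joint sparsity with different measurement matrices,'' arXiv:1210.2272, 2012.

\bibitem{CRT}
E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.

\bibitem{Gross}
D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

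\bibitem{CandesPlan}
E.~J. Cand\`es and Y.~Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.

\bibitem{SV}
T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, no.~2, 2009.

\end{thebibliography}

\end{document}
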